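# A Peeling Decoder That Approaches the Best Linear Code on Every Tanner Graph over the Packet Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how well generalized low-density parity-check (GLDPC) codes can correct packet erasures when the Tanner graph is given and only the component codes can be chosen. For every graph, every linear code of rate $R$ on it, and every $\delta\in(0,1]$, we explicitly construct a code on the same graph with rate at least $R-\delta$. Its peeling decoder, which operates on parts of packets, corrects every erasure pattern that maximum likelihood (ML) decoding of the first code corrects. The packets have $O(J^4\delta^{-3}\log(JK/\delta))$ bits, where $J$ and $K$ bound the variable and check degrees. Nothing is assumed about the size, girth or expansion of the graph.

We then find the exact tradeoff between rate and erasure probability for linear codes with a $(J,K)$-regular degree distribution and unrestricted packet length. The converse holds for every graph and all linear component codes. It is approached by peeling on an uncoupled random graph, with a packet length independent of the blocklength. Finally, we show that much longer packets allow the original component codes to be kept, and we extend the construction to long packets sent over binary memoryless symmetric channels known at the receiver.

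## I. Introduction

Tanner's GLDPC codes [1] place a linear component code, rather than a single parity check (SPC), at each check node of a sparse graph. On erasure channels they are usually decoded by peeling [2]: a node that can determine erased neighbors does so, and the recovered values help other nodes. Liu, Olmos and Koch [3] proposed to fix the degree distribution (DD) of the graph, called the *base DD*, and to ask what can be gained by changing the component codes. They bounded the rate with the Hamming and Varshamov bounds and computed peeling thresholds for random binary ensembles. For the $(2,6)$ base DD, the smallest gap to capacity that they report is $0.0823$.

Two questions lie behind their study. How good can a code on a given graph be? How much of that performance must be given up in order to decode by peeling? With the usual component codes the loss is substantial. On a random $(3,6)$-regular graph with SPC nodes, peeling stops at erasure probability $0.4294$, while ML decoding reaches $0.4882$ [4].

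The general remedies change either the graph or the decoder. Spatial coupling raises the peeling threshold to the ML threshold for random erasures, using a graph with a chain structure [5]. It has been applied to GLDPC codes [6], [7], to staircase codes [8], and to hypergraph orientation [9]. Alon, Edmonds and Luby [10] correct nearly the optimal number of worst-case packet erasures in linear time, on expanders chosen for that purpose. Maximally recoverable codes [11], [12] accept a prescribed graph and correct every pattern that its constraints allow. In general, however, they are decoded by solving a global linear system, and they can require large alphabets. For an $N\times N$ grid with one parity per row, one per column and one global parity, such a code over $\mathbb F_{2^d}$ needs $d\ge N/2-2$ [13].

The closest precursor of our construction is zigzag decoding [14], [15], in which packets are shifted before being added and are then peeled bit by bit. Nozaki [16] applied this idea to sparse-graph fountain codes. He proved that shifts never hurt the peeling decoder, and demonstrated gains by density evolution and simulation.

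In this paper, we show that for packets of constant length, peeling loses essentially nothing on any graph of bounded degree. Given any linear code on the graph, we replace its component codes by delayed Reed–Solomon codes. At a rate loss of $\delta$, peeling then corrects every pattern that ML decoding of the original code corrects (Theorem 2 and Corollary 4). The construction can be viewed as spatial coupling placed inside the packets. Its analysis is a deterministic counting argument, which is why it covers every graph and every pattern. We know of no earlier guarantee of this kind.

We then optimize over the graph as well. Theorem 5 gives the largest rate of a linear code with a regular base DD. Previous converses of this type either concern random ensembles [4] or bound individual codes through their parity-check density [17]. Ours holds for each graph, with arbitrary cycles and arbitrary linear component codes, and it is attained in the limit. It applies in particular to the binary codes of [3]. The achievability results do need packets, and we do not claim them for single-bit symbols.

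Section II defines the codes and gives a converse for a fixed graph. Section III contains the construction and the main theorem. Sections IV and V derive and evaluate the tradeoff for regular base DDs. Section VI shows how to keep the original component codes, and Section VII treats noisy packets. Section VIII lists open problems.

## II. GLDPC Codes on a Given Graph

### A. Tanner graph and component codes

Let $G$ be a simple bipartite graph with a set $V$ of $n$ variable nodes and a set $C$ of check nodes. Variable degrees lie between $1$ and $J$, and check degrees are at most $K$. We write $N(\cdot)$ for neighborhoods.

Each variable node holds a *packet* of $b$ symbols from a field $\mathbb F$. A *linear code on $G$* is a set
$$\mathcal X=\{x\in(\mathbb F^b)^V:\ x|_{N(c)}\in\mathcal X_c\ \text{ for all } c\in C\},$$
where each component code $\mathcal X_c$ is an $\mathbb F$-linear subspace of $(\mathbb F^b)^{N(c)}$. Its rate is the true rate $R=\dim\mathcal X/(bn)$. The GLDPC codes of [3] have $b=1$ and $\mathbb F=\mathbb F_2$.

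The channel erases a set $E\subseteq V$ of whole packets.

### B. The coding rate and a converse bound

An *allocation* $r$ assigns a number $r_c\ge0$ to each check node. It measures the redundancy of that node in packets. A *demand* $h$ assigns a number $h_v\in[0,1]$ to each variable node. For $A\subseteq C$, define
$$r(A)=\sum_{c\in A}r_c,\qquad \ell_h(A)=\sum_{v:\,N(v)\subseteq A}h_v .$$
The *deficiency* is
$$\operatorname{def}(r,h)=\max_{A\subseteq C}\ \big(\ell_h(A)-r(A)\big)\ \ge 0. \tag{1}$$
We identify an erasure pattern $E$ with its indicator demand. Thus $\operatorname{def}(r,E)=0$ is Hall's condition.

**Lemma 1.** *Suppose that $\mathcal X$ is defined by $br_c$ parity checks at each node $c$. For every $E$, ML decoding leaves at least $\operatorname{def}(r,E)$ packets undetermined. Every linear code of rate $R$ on $G$ has such a description with $r(C)=(1-R)n$.*

*Proof.* Fix $A$ and let $S=\{v\in E:N(v)\subseteq A\}$. Only the checks of $A$ constrain words supported on $S$. The codewords supported on $S$ therefore form a space of dimension at least $b(|S|-r(A))$. Their supports cover at least $|S|-r(A)$ packets, and none of these packets is determined.

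For the last claim, choose a basis of the dual code from among the parity checks of the component codes, and discard the other checks. ∎

## III. Peeling Decoding with Delayed Component Codes

### A. Code construction

Fix an allocation $r$ and $\delta\in(0,1]$. Set $\gamma=\delta/3$. Let $W$ be the smallest prime with $W\ge J^2/\gamma$, and let $L=\lceil W/\gamma\rceil$. We work over $\mathbb F_Q$, where $Q$ is the smallest power of two with $Q\ge KW$.

Packet $v$ consists of $WL$ symbols $(v,\beta,s)$. The index $\beta\in\{0,\dots,W-1\}$ is the *stream*, and $s\in\{1,\dots,L\}$ is the *time*.

Each variable node $v$ numbers its neighbors $c$ with distinct integers $i(v,c)\in\{0,\dots,J-1\}$, in any order. Stream $\beta$ of packet $v$ reaches node $c$ with delay
$$\tau(v,c,\beta)=i(v,c)\,\beta \bmod W\ \in\{0,\dots,W-1\}. \tag{2}$$
For $1\le u\le L+W-1$, the *slot* $(c,u)$ is the set of symbols $(v,\beta,s)$ with $v\in N(c)$ and $s+\tau(v,c,\beta)=u$. A symbol lies in exactly one slot of each neighboring check node. A slot contains at most one symbol of each stream, so it has at most $KW$ symbols.

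On the symbols $x_1,x_2,\dots$ of each slot of $c$, we impose the checks
$$\sum_j\alpha_j^{\,p}x_j=0,\qquad 0\le p<k_c,\qquad k_c=\lfloor(1+\gamma)Wr_c\rfloor,$$
where the $\alpha_j\in\mathbb F_Q$ are distinct. These Vandermonde equations determine any $k_c$ or fewer unknown symbols of the slot. The result is a linear code $\mathcal X(G,r,\delta)$ on $G$. It is decoded with bounded-distance erasure decoding at the slots.

> **Algorithm 1: Peeling of slots**
>
> 1. Mark all symbols of the erased packets as unknown.
> 2. While some slot $(c,u)$ contains between $1$ and $k_c$ unknown symbols, solve for them and mark them as known.

### B. Performance for an arbitrary erasure pattern

**Theorem 2.** *For every $G$, $r$ and $\delta\in(0,1]$, the code $\mathcal X(G,r,\delta)$ has the following properties.*

1. *Its packets have $O(J^4\delta^{-3}\log(JK/\delta))$ bits, and the redundancy at node $c$ is at most $(1+\delta)r_c$ packets.*
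2. *Algorithm 1 uses $O(J^3K/\delta)$ field operations per code symbol.*
3. *For every $E$, Algorithm 1 leaves at most $(8/\delta)\operatorname{def}(r,E)$ packets incomplete. In particular, it recovers every $E$ with $\operatorname{def}(r,E)=0$.*

We prove the third property for general demands, which will be needed in Section VII. Give every symbol of packet $v$ the weight $h_v$. Initially, the symbols of positive weight are *unresolved*. A slot of $c$ may *fire* when its unresolved symbols have total weight at most $(1+\gamma)Wr_c$, and firing resolves them. For $h=E$, this process is Algorithm 1.

**Lemma 3.** *When no firing can resolve another symbol, the packets that contain an unresolved symbol have total demand at most $(8/\delta)\operatorname{def}(r,h)$.*

*Proof.* Let $A$ be the set of check nodes that have a slot containing an unresolved symbol. We may assume that $A\ne\emptyset$. For $c\in A$, let $(c,q_c)$ be the first such slot. It cannot fire, so its unresolved weight exceeds $(1+\gamma)Wr_c$. We bound the sum of these weights from above.

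Let $(v,\beta,s)$ be unresolved. Then every $c'\in N(v)$ belongs to $A$ and satisfies $q_{c'}\le s+\tau(v,c',\beta)$. If the symbol lies in the slot $(c,q_c)$, equality holds for $c'=c$. Consequently,
$$c\ \text{ maximizes }\ q_{c'}-\tau(v,c',\beta)\ \text{ over } c'\in N(v). \tag{3}$$

Fix $v$ with $N(v)\subseteq A$. We count the pairs $(c,\beta)$ that satisfy (3). Two distinct neighbors $c,c'$ can tie only if
$$\big(i(v,c)-i(v,c')\big)\beta\equiv q_c-q_{c'}\pmod W .$$
Since $W$ is a prime larger than $J$, this holds for only one $\beta$. A stream with $j$ maximizers has $\binom j2$ tied pairs, and $j\le1+\binom j2$. Hence the number of pairs $(c,\beta)$ satisfying (3) is at most
$$W+\binom J2\le\Big(1+\frac\gamma2\Big)W .$$

Each such pair accounts for at most one symbol of the slot $(c,q_c)$, and that symbol has weight $h_v$. Summing over $v$ gives
$$(1+\gamma)\,r(A)<\Big(1+\frac\gamma2\Big)\ell_h(A). \tag{4}$$
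By (1), $r(A)\ge\ell_h(A)-\operatorname{def}(r,h)$. Substituting into (4), we obtain
$$\ell_h(A)<\frac{2(1+\gamma)}{\gamma}\operatorname{def}(r,h)\le\frac8\delta\operatorname{def}(r,h).$$
Every packet with an unresolved symbol is counted in $\ell_h(A)$. ∎

*Proof of Theorem 2.* By Bertrand's postulate, $W=O(J^2/\delta)$. Hence $L=O(J^2/\delta^2)$, and the packet length $WL\log_2Q$ is as stated. Node $c$ imposes at most
$$k_c(L+W-1)\le(1+\gamma)^2r_cWL\le(1+\delta)r_cWL$$
checks.

Node $c$ has at most $2L$ slots. Each is solved at most once, using $O((|N(c)|W)^2)$ operations. The total is $O(nJKW^2L)$ operations for $nWL$ symbols. The third property is Lemma 3 with $h=E$. ∎

**Corollary 4.** *Let $\mathcal X$ be any linear code of rate $R$ on $G$, over any field and with any packet length, and let $r$ be the allocation from the last claim of Lemma 1. Then $\mathcal X(G,r,\delta)$ has rate at least $R-\delta$. For every $E$, peeling leaves at most $8/\delta$ times as many packets incomplete as ML decoding of $\mathcal X$ does. In particular, it corrects every pattern that $\mathcal X$ corrects.*

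*Proof.* The rate is at least $1-(1+\delta)(1-R)\ge R-\delta$. The rest follows from Lemma 1 and Theorem 2. ∎

The construction uses nothing about $\mathcal X$ except the numbers $r_c$. A single code therefore competes with all linear codes that have these redundancies.

For example, the grid of [13] has $J=3$ and $K=N^2$. If the redundancy may grow by a factor $1+\delta$, then packets of $O(\delta^{-3}\log(N/\delta))$ bits suffice for peeling to correct all patterns that a maximally recoverable code corrects.

## IV. Asymptotic Analysis

From now until the end of Section V, $G$ is $(J,K)$-regular with $2\le J<K$. Each packet is erased independently with probability $\epsilon\in(0,1)$. Define
$$D(G,r,\epsilon)=\frac1n\,\mathbb E\operatorname{def}(r,E).$$
We write $t$ for the constant allocation $r_c=t$. A sequence of graphs is *locally tree-like* if, for each fixed radius, the fraction of nodes whose neighborhood of that radius contains a cycle tends to zero.

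Appendix A shows that, for $0\le t\le K$, the quantity $D(G,t,\epsilon)$ has the same limit $D_{J,K}(t,\epsilon)$ along all locally tree-like sequences. This limit is continuous and nonincreasing in $t$. It vanishes at $t=K/J$, because $\ell_E(A)\le K|A|/J$. We can therefore define
$$\rho(\epsilon)=\min\{t\ge0:D_{J,K}(t,\epsilon)=0\},\qquad \mathsf C_{J,K}(\epsilon)=1-\frac JK\,\rho(\epsilon). \tag{5}$$
The quantity $\rho$ is a maximum load of the kind studied for random graphs by Anantharam and Salez [19]. The next theorem identifies $\mathsf C_{J,K}$ as the capacity of the base DD for linear codes.

**Theorem 5.** *Let $\delta\in(0,1]$.*

1. *Consider any linear code of rate $R$ on any $(J,K)$-regular graph, over any field and with any packet length. The expected fraction of packets that ML decoding leaves undetermined is at least*
$$D_{J,K}\big((1-R)K/J,\ \epsilon\big).$$
*This bound does not depend on $n$, and it is positive whenever $R>\mathsf C_{J,K}(\epsilon)$.*
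2. *On every locally tree-like sequence of $(J,K)$-regular graphs, the codes $\mathcal X(G,\rho(\epsilon),\delta)$ have rate at least $\mathsf C_{J,K}(\epsilon)-\delta$. The expected fraction of packets left incomplete by Algorithm 1 tends to zero.*
3. *On a uniformly random $(J,K)$-regular graph, the code $\mathcal X(G,(1+\delta)\rho(\epsilon),\delta)$ has rate at least $\mathsf C_{J,K}(\epsilon)-3\delta$. Algorithm 1 recovers all packets with probability tending to one as $n\to\infty$.*

*Proof.* See Appendix A. ∎

Thus no choice of cycles, of unequal component codes, or of their positions in the graph can improve on a random graph with the same redundancy at every node.

## V. Analysis of Regular Base DDs

For integer $t$, the tradeoff has a closed form. By Hall's theorem, $|E|-\operatorname{def}(t,E)$ is the largest number of erased packets that can be assigned to neighboring check nodes, with at most $t$ packets per node. Lelarge [18, Theorem 3] computed the limit of this quantity for graphs that converge locally to a Galton–Watson tree.

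The erased subgraph has variable degree $J$ and check degree distribution $\mathrm{Bin}(K,\epsilon)$. For this tree and an integer $1\le t<K/J$, his formula reads
$$D_{J,K}(t,\epsilon)=\max_{0\le x\le1}\Big[\epsilon\,y(x)^J-\frac{Jt}{K}z(x)\Big], \tag{6}$$
where
$$y(x)=\Pr[\mathrm{Bin}(K-1,x)\ge t],\qquad z(x)=\Pr[\mathrm{Bin}(K,x)\ge t+1].$$
We use (6) only in this section. It shows that $\rho(\epsilon)\le t$ exactly when $\epsilon$ is at most
$$\epsilon^*_t=\frac{Jt}{K}\ \inf_{0<x\le1}\frac{z(x)}{y(x)^J}. \tag{7}$$

By Theorem 5, no linear code of rate at least $1-Jt/K$ on a $(J,K)$-regular graph has a vanishing erasure rate for $\epsilon>\epsilon_t^*$. For $\epsilon\le\epsilon^*_t$, peeling succeeds at rates arbitrarily close to $1-Jt/K$.

**Table I. Optimal thresholds, from numerical evaluation of (7)**

| Base DD | $t$ | Rate | $\epsilon^*_t$ | Gap to capacity |
|---|---|---|---|---|
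| $(2,6)$ | 2 | 1/3 | 0.6565 | 0.0102 |
| $(2,7)$ | 2 | 3/7 | 0.5571 | 0.0143 |
| $(2,7)$ | 3 | 1/7 | 0.8568 | 0.0003 |
| $(2,8)$ | 2 | 1/2 | 0.4833 | 0.0167 |
| $(2,15)$ | 3 | 3/5 | 0.3941 | 0.0059 |
| $(3,6)$ | 1 | 1/2 | 0.4882 | 0.0118 |

For comparison, the binary $(2,7)$ ensemble of rate $1/7$ with Hamming components has threshold $0.7025$ in [3]. The optimum at that rate is $0.8568$, and it is approached with packets. The last row shows that the ML threshold of the random $(3,6)$ ensemble [4] bounds the threshold of every sequence of rate-$1/2$ linear codes with that base DD.

## VI. Keeping the Original Component Codes

The Reed–Solomon components can be avoided if longer packets are allowed. Let $\mathcal X$ be a GLDPC code with $b=1$, for example a binary code with SPC and Hamming nodes. Suppose that all node degrees are at most $\Delta$. Let $R_d\ge0$ be its design rate, computed from the component redundancies.

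Fix an integer $m\ge2$ and set
$$\Delta'=\max(\Delta+1,m),\qquad W=(2\Delta')^{8m},\qquad L=mW .$$
Take $m$ disjoint copies of $G$, and join the $m$ copies of each variable node by a new SPC node. Call the resulting graph $G'$. Its degrees are at most $\Delta'$.

Each variable node $u$ of $G'$ holds a stream $x_u(1),\dots,x_u(L)$, extended by zeros. Packet $v$ consists of the $m$ streams belonging to the copies of $v$. Each edge $(u,a)$ of $G'$ has a delay $\tau(u,a)\in\{0,\dots,W-1\}$. For every check node $a$ and every time $s$, we require that
$$\big(x_u(s-\tau(u,a))\big)_{u\in N(a)}$$
belong to the component code of $a$. We again call this constraint a slot.

Each new SPC node involves only one packet. It acts as a generalized variable node, so the graph between packets is still $G$. The decoder repeatedly recovers any symbol that is determined by the known symbols of one slot.

**Theorem 6.** *There exist delays for which this code has rate at least $R_d-3/m$ and the decoder corrects every packet erasure pattern that ML decoding of $\mathcal X$ corrects. The packets have $m^2(2\Delta')^{8m}$ symbols, independently of $n$.*

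*Proof.* See Appendix B. ∎

For a binary LDPC code, this decoder uses only XOR operations. The delays are shown to exist by a probabilistic argument, and the packet length is exponential in the inverse rate loss.

## VII. Noisy Packets

Hall's condition also governs block-fading channels. Suppose that the bits of packet $v$ pass independently through a binary memoryless symmetric channel of capacity $1-h_v$. The receiver knows these channels, but the code does not depend on them.

**Theorem 7.** *Fix $G$, $r$ and $\delta\in(0,1]$, and take $W$ and $L$ from Section III.*

1. *Let a binary linear code on $G$ have $br_c$ checks at node $c$. A uniformly random codeword $X$ and the channel output $Y$ satisfy $H(X|Y)\ge b\operatorname{def}(r,h)$.*
2. *For every $M$ there is a random binary linear code on $G$, with $b=MWL$ and at most $(1+\delta)br_c$ checks at node $c$, with the following property. Its average block error probability under slot-by-slot ML decoding tends to zero as $M\to\infty$, uniformly over all choices of channels with $\operatorname{def}(r,h)=0$.*

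*Proof.* For the first part, fix $A$ and let $S=\{v:N(v)\subseteq A\}$. Conditioned on the packets outside $S$, the codeword has entropy at least $b(|S|-r(A))$. The channel outputs on $S$ reveal at most $b\sum_{v\in S}(1-h_v)$ bits. The difference is $b(\ell_h(A)-r(A))$.

For the second part, replace each symbol of Section III by $M$ bits. Give each slot of $c$ a uniformly random binary parity-check matrix with $\lfloor(1+\delta/2)Wr_cM\rfloor$ rows. The redundancy bound follows from $(1+\delta/2)(1+\delta/3)\le1+\delta$.

Lemma 3 gives an order of firings, depending only on $h$, that resolves every noisy symbol. We decode the slots in this order. Slots with $r_c=0$ resolve nothing and can be ignored.

A symmetric channel is equivalent to adding a noise bit whose bias is revealed to the receiver. Given that bias, the self-information of the noise bit has mean $h_v$ and second moment less than $3$. Thus, when a slot of $c$ fires, the noise on its unresolved bits has self-information with mean at most $(1+\delta/3)Wr_cM$ and variance at most $3KWM$.

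By Chebyshev's inequality, this self-information is at most $\theta=(1+5\delta/12)Wr_cM$ with probability $1-O(1/M)$. In that case, at most $2^\theta$ noise patterns are at least as likely as the true one. Another of them has the same syndrome with probability at most $2^{1-\delta Wr_cM/12}$. If neither failure occurs and all earlier slots were decoded correctly, this slot is decoded correctly. A union bound over the slots completes the proof. ∎

Theorem 7 concerns a fixed graph and long packets. It makes no claim about the complexity of decoding a slot.

## VIII. Conclusions and Future Work

For packet erasures, the performance of linear codes on a Tanner graph is governed by Hall's condition, and peeling attains it with an arbitrarily small loss in rate. On graphs of bounded degree, this takes constant packet length and linear decoding time. For a regular base DD, the resulting optimal tradeoff is (5).

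Several questions remain open. We do not know the best dependence of the packet length on $\delta$ in Theorem 2, or whether polynomial packet length is possible in Theorem 6. We have not addressed fast encoding. For single-bit symbols, Theorem 5 gives a converse, but the exact optimum over binary component codes is not determined here.

## Appendix A: Graph Lifts and the Proof of Theorem 5

We use the concave relaxation
$$g_{r,E}(a)=\sum_{v\in E}\ \min_{c\in N(v)}a_c-\sum_{c\in C}r_ca_c,\qquad a\in[0,1]^C .$$
With $A_\theta=\{c:a_c>\theta\}$, we have
$$g_{r,E}(a)=\int_0^1\big(\ell_E(A_\theta)-r(A_\theta)\big)\,d\theta .$$
Hence $\max_a g_{r,E}(a)=\operatorname{def}(r,E)$.

### A. Lifting does not increase the deficiency

An $M$-lift of $G$ has $M$ copies of each node, and replaces each edge by a perfect matching between the corresponding copies.

**Lemma 8.** *Let $\tilde G$ be an $M$-lift of $G$, and let $\tilde r$ give each copy of $c$ the value $r_c$. Then $D(\tilde G,\tilde r,\epsilon)\le D(G,r,\epsilon)$.*

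*Proof.* On any graph,
$$\ell_{E\cup E'}(A\cup A')+\ell_{E\cap E'}(A\cap A')\ge\ell_E(A)+\ell_{E'}(A'),$$
as can be checked for each variable node separately. Since $r(\cdot)$ is additive, choosing maximizers $A$ and $A'$ shows that the deficiency is a supermodular function of $E$.

We now apply the classical comparison between independent and identical coordinates for supermodular functions [20]. Fix the erasures in $\tilde G$ outside the $M$ copies of one variable node. Let $f(S)$ be the deficiency when the subset $S\subseteq[M]$ of these copies is erased. Supermodularity gives
$$f(S)-f(\emptyset)\le\sum_{i\in S}\big(f([i])-f([i-1])\big).$$
For independent erasures, it follows that
$$\mathbb Ef(S)\le(1-\epsilon)f(\emptyset)+\epsilon f([M]).$$
So erasing the $M$ copies together, with probability $\epsilon$, cannot decrease the expected deficiency. Repeating this for each variable node, we may assume that the erased set in $\tilde G$ consists of all copies of the random set $E\subseteq V$.

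Given a set $\tilde A$ of check nodes of $\tilde G$, let $a_c$ be the fraction of the copies of $c$ that it contains. At most $M\min_{c\in N(v)}a_c$ copies of $v$ have all their neighbors in $\tilde A$. The value of $\tilde A$ in (1) is therefore at most $Mg_{r,E}(a)\le M\operatorname{def}(r,E)$. Taking expectations and dividing by $Mn$ proves the lemma. ∎

### B. Locally tree-like graphs minimize the deficiency

**Lemma 9.** *For $0\le t\le K$ there is a number $D_{J,K}(t,\epsilon)$ with the following properties.*

1. *$D(G,r,\epsilon)\ge D_{J,K}(t,\epsilon)$ for every $(J,K)$-regular $G$ and every allocation $r$ with mean $t$.*
2. *$D(G,t,\epsilon)\to D_{J,K}(t,\epsilon)$ along every locally tree-like sequence of such graphs.*

*Proof.* Apply $T$ steps of projected supergradient ascent to $g_{t,E}$, starting at $a=0$ with step size $1/(K\sqrt T)$. To choose the supergradient, let each erased variable node divide one unit equally among those of its neighbors that minimize $a_c$. The component at $c$ is the amount received minus $t$, so its absolute value is at most $K$.

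The cube $[0,1]^C$ has diameter $\sqrt{|C|}$, and the supergradients have norm at most $K\sqrt{|C|}$. By the standard bound for this method, the average $\bar a$ of the iterates satisfies
$$\operatorname{def}(t,E)-\frac{Jn}{\sqrt T}\le g_{t,E}(\bar a)\le\operatorname{def}(t,E), \tag{8}$$
where we used $K|C|=Jn$.

The value $\bar a_c$ depends only on the graph and the erasures within distance $2T$ of $c$, and the rule is invariant under isomorphisms. Hence $\mathbb E g_{t,E}(\bar a)/n$ converges along any locally tree-like sequence to a number $d_T$ that depends only on $J,K,t,\epsilon$ and $T$.

If the girth is large enough in terms of $T$, this expectation equals $d_T$ exactly, and $\mathbb E\bar a_c$ is the same for all $c$. For any allocation $r$ with mean $t$, we then have
$$D(G,r,\epsilon)\ge\frac1n\mathbb Eg_{r,E}(\bar a)=\frac1n\mathbb Eg_{t,E}(\bar a)=d_T .$$
Every finite graph has lifts of arbitrarily large girth. By Lemma 8, the inequality $D(G,r,\epsilon)\ge d_T$ therefore holds for every $(J,K)$-regular $G$.

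Set $D_{J,K}(t,\epsilon)=\sup_Td_T$. This proves the first claim. Along a locally tree-like sequence, (8) gives
$$\limsup D(G,t,\epsilon)\le D_{J,K}(t,\epsilon)+J/\sqrt T$$
for every $T$, which proves the second. ∎

Each $D(G,t,\epsilon)$ is nonincreasing and $(J/K)$-Lipschitz in $t$. The limit inherits both properties, as was used in (5).

### C. Proof of Theorem 5

The allocation in the last claim of Lemma 1 has mean $(1-R)K/J$. Part 1 therefore follows from Lemmas 1 and 9.

Write $\rho=\rho(\epsilon)$. Along a locally tree-like sequence, Lemma 9 gives $\mathbb E\operatorname{def}(\rho,E)=o(n)$. Part 2 follows from Theorem 2 and $J\rho/K\le1$.

For part 3, we first show that
$$\rho\ge\frac1{J-1}. \tag{9}$$
Given $t<1/(J-1)$, choose $k$ with $k>t((J-1)k+1)$. A graph of sufficiently large girth contains $\Omega(n)$ disjoint subtrees, each consisting of $k$ variable nodes and all their $(J-1)k+1$ neighbors. All variable nodes of such a subtree are erased with probability $\epsilon^k$. Taking $A$ to be the check nodes of the fully erased subtrees shows that $D_{J,K}(t,\epsilon)>0$. This proves (9).

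We use two standard facts about a uniformly random $(J,K)$-regular graph [21]. It is locally tree-like in probability. Moreover, there is a constant $\kappa>0$ such that, with probability tending to one, every set $S$ of at most $\kappa n$ variable nodes satisfies
$$|N(S)|\ge\frac{J-1}{1+\delta}\,|S|. \tag{10}$$
By the first fact, Lemma 9 and Markov's inequality, $\operatorname{def}(\rho,E)\le\delta\rho\kappa nJ/K$ with probability tending to one.

Assume that this bound and (10) both hold. Suppose that some $A$ has $\ell_E(A)>(1+\delta)\rho|A|$. Then $\delta\rho|A|<\operatorname{def}(\rho,E)$. The set $S=\{v\in E:N(v)\subseteq A\}$ therefore has $|S|\le K|A|/J\le\kappa n$. By (10) and (9),
$$\ell_E(A)=|S|\le\frac{1+\delta}{J-1}|A|\le(1+\delta)\rho|A|,$$
a contradiction. Thus $\operatorname{def}((1+\delta)\rho,E)=0$, and Theorem 2 gives full recovery. The rate is at least $1-(1+\delta)^2J\rho/K\ge\mathsf C_{J,K}(\epsilon)-3\delta$. ∎

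## Appendix B: Proof of Theorem 6

Counting checks, the rate is at least
$$1-(1-R_d+1/m)(1+1/m)\ge R_d-3/m .$$
We choose the delays so that few coincidences are possible, in the spirit of the isolation lemma [22]. We then show that a decoding failure would require many coincidences.

### A. Choice of the delays

A *link at $a$* is a pair of distinct streams $u,u'\in N(a)$, labeled by the check node $a$ of $G'$. Each stream belongs to at most $B=(\Delta')^2$ links. The link is *tight* for an integer-valued function $p$ on streams if
$$p_u+\tau(u,a)=p_{u'}+\tau(u',a).$$
A set $\mathcal T$ of $l$ links touching $k$ streams is *dense* if it is connected, its links at each check node form a forest, and $l\ge(1+1/m)k$.

We claim that the delays can be chosen so that no dense set is tight for any $p$. Choose them independently and uniformly. For a dense set $\mathcal T$, let $\mathcal E_{\mathcal T}$ be the event that some $p$ makes all its links tight.

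Consider the $l$ differences $\tau(u,a)-\tau(u',a)$ on the links of $\mathcal T$. By the forest condition, the links can be ordered so that each involves a delay that has not appeared earlier. Any prescribed vector of differences therefore has probability at most $W^{-l}$.

If $\mathcal T$ is tight, the differences on a spanning tree determine $p$ on its streams up to a constant, and hence determine all the other differences. So at most $(2W)^{k-1}$ vectors of differences make $\mathcal T$ tight. Since $l-k\ge l/(2m)$,
$$\Pr[\mathcal E_{\mathcal T}]\le2^lW^{-l/(2m)}=(8B^2)^{-l}. \tag{11}$$

The event $\mathcal E_{\mathcal T}$ is independent of the family of events whose link sets share no stream with $\mathcal T$. A connected set of $l$ links can be traced by a walk of length $2l$ from any of its streams. Hence at most $B^{2l}$ such sets contain a given stream.

Put $\xi_{\mathcal T}=(4B^2)^{-|\mathcal T|}$. For each stream, the sum of $\xi_{\mathcal T}$ over the dense sets containing it is at most $\sum_{l\ge1}4^{-l}=1/3$. The corresponding product of the factors $1-\xi_{\mathcal T}$ is thus at least $1/2$. It follows that
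$$\xi_{\mathcal T}\prod_{\mathcal T'\text{ sharing a stream with }\mathcal T}(1-\xi_{\mathcal T'})\ \ge\ (4B^2)^{-l}2^{-k}\ \ge\ \Pr[\mathcal E_{\mathcal T}].$$
This is the hypothesis of the general Lovász local lemma [23]. With positive probability, none of the events occurs, which proves the claim.

### B. Analysis of the decoder

For a set $S$ of variable nodes, let $\operatorname{rk}_a(S)$ be the rank of the columns indexed by $S\cap N(a)$ in the parity-check matrix of node $a$.

Let $E$ be a pattern that ML decoding of $\mathcal X$ corrects. The columns of the global parity-check matrix indexed by $E$ are independent. Therefore $\sum_{c\in C}\operatorname{rk}_c(S)\ge|S|$ for every $S\subseteq E$.

Suppose that the decoder stops, and let $S'\ne\emptyset$ be the set of streams that still contain an unknown symbol. The $m$ copies of $G$ contribute at least $|S'|$ to the sum of local ranks. Each packet that meets $S'$ contributes one more through its new SPC node. Hence
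$$\sum_{a}\operatorname{rk}_a(S')\ge(1+1/m)|S'|. \tag{12}$$

For $u\in S'$, let $p_u$ be the time of its first unknown symbol. At a check node $a$, group the streams $u\in S'\cap N(a)$ according to their *arrival time* $p_u+\tau(u,a)$.

Consider a group of $j\ge1$ streams with arrival time $s$. In the slot of $a$ at time $s$, all these streams have an unknown symbol, and every other unknown symbol belongs to an earlier group. No unknown symbol of the slot is determined. So the column of any member of the group lies in the span of the other columns of this group and of the earlier groups. Adding the group to the earlier ones therefore increases the rank by at most $j-1$.

Join the members of each group by a tree of $j-1$ links at $a$. All these links are tight for $p$, and they form a forest at each check node. By (12), there are at least $(1+1/m)|S'|$ of them in total, and they touch at most $|S'|$ streams. One of their connected components is thus dense and tight. This contradicts the choice of the delays. ∎
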